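# Sharp Adaptive Coding of Quantum Sources under Heavy-Tailed Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless compression of $n$ copies of an unknown quantum state on a Hilbert space with a countable basis. All that is assumed is that measuring in this basis gives a distribution dominated by an envelope. For every ultimately monotone Fréchet envelope, with index $\gamma$ and tail function $\overline F$, we show that the minimax redundancy is asymptotic to $\kappa(\gamma)m_n^2$, where $n\overline F(m_n)\sim m_n^2$. The constant $\kappa(\gamma)$ is given by a variational formula. One explicit code, which uses no knowledge of the envelope, attains this value including the constant. The same code is asymptotically minimax for log-concave envelopes. It is also asymptotically minimax for an oscillator with mean energy at most $E$, where the minimax redundancy is asymptotic to $\kappa_*(nE)^{2/3}$.

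The proofs rest on an explicit weight on Young diagrams. It comes from an entropy estimate with almost no upward bias, which gives the code. It is also governed by Cauchy determinants, which are positive mixtures of Schur functions, and this gives matching priors.

## I. Introduction

A stationary memoryless quantum source on a countable alphabet is a density operator $\rho$ on $\mathcal H=\ell^2(\mathbb N_+)$. A message of length $n$ is the state $\rho^{\otimes n}$. The standard example is a mode of light, whose letters are the photon numbers. Diagonal states are the classical memoryless sources.

Logarithms are natural. We write $S$ for the von Neumann entropy and $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$ for the relative entropy. The constant $C$ may change from line to line, and it is absolute in the statements of results.

### A. Universal source coding

A lossless quantum prefix code applies a classical prefix code coherently to an orthonormal basis of $\mathcal H^{\otimes n}$. Up to one qubit, such codes correspond to states $Q_n$ on $\mathcal H^{\otimes n}$, and the mean length exceeds $nS(\rho)$ by $D(\rho^{\otimes n}\|Q_n)$ [14]. For a class $\Lambda$ of states, the maximal and minimax redundancies are
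$$R^+(Q_n,\Lambda)=\sup_{\rho\in\Lambda}D(\rho^{\otimes n}\|Q_n),\qquad R_n^+(\Lambda)=\inf_{Q_n}R^+(Q_n,\Lambda).$$

Krattenthaler and Slater [17] studied this problem for qubits. Hayashi [14] obtained the redundancy $\frac{d^2-1}2\log n$ for faithful states in fixed dimension $d$, together with the constant term. Hayden, Maloney, Wang and Yang [15] relate the cost of an unknown eigenbasis to the memory needed to store the copies. Such memory costs are also known for some parametric families in infinite dimension [20]. These works concern families with finitely many parameters.

### B. Adaptive source coding

A sequence $(Q_n)$ is *asymptotically adaptive* over a collection of classes if each class $\Lambda$ in the collection satisfies
$$R^+(Q_n,\Lambda)=(1+o(1))R_n^+(\Lambda).\tag{1}$$

Classical envelope classes were introduced by Boucheron, Garivier and Gassiat [8]. Bontemps [6] and Bontemps, Boucheron and Gassiat [7] proved (1) for light-tailed envelopes. Boucheron, Gassiat and Ohannessian [9] treated Fréchet envelopes within a factor $\log n$, and asked whether adaptation must have a cost. Ben-Hamou, Boucheron and Gassiat [3] reduced the factor to $\log\log n$. The Poisson sampling method of Acharya et al. [1] determines the classical heavy-tailed minimax redundancy up to a constant factor.

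### C. Contributions and organization of the paper

We answer the question of [9] for quantum sources, and we identify the minimax redundancy with its leading constant.

**Theorem 5 (informal).** *One explicit code satisfies (1) over all Fréchet envelope classes of quantum sources. Its maximal redundancy is asymptotic to $\kappa(\gamma)m_n^2=n^{2\gamma/(1+2\gamma)+o(1)}$.*

The difficulty lies in the constant. About $m_n^2$ matrix entries matter, and a typical one is observed at a signal-to-noise ratio of order one. Parametric expansions therefore do not apply. The class is not unitarily invariant either, so symmetry does not identify the optimal code. We instead construct a code and a prior whose redundancies match.

Section II defines the classes, Section III constructs the code, and Section IV states the main results. Section V proves the minimax lower bound and Section VI analyzes the code. The lemmas are proved in the appendices.

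## II. Envelope Classes

### A. Envelopes and thresholds

**Definition 1 (quantum envelope classes).** Let $f:\mathbb N_+\to(0,1]$ satisfy $1<\sum_jf(j)<\infty$. The class $\Lambda(f)$ consists of all states with $\langle j|\rho|j\rangle\le f(j)$ for every $j$. Put $\overline F(k)=\sum_{j>k}f(j)$.

**Definition 2 (Fréchet envelopes).** The envelope is *Fréchet with index $\gamma>0$* if $f$ is ultimately non-increasing and $\overline F$ is regularly varying with index $-1/\gamma$.

These are the envelopes of the main theorem of [9], and they satisfy $f(j)\sim\overline F(j)/(\gamma j)$ [5]. The threshold of [9] solves $n\overline F(m)=m$. The one needed here is
$$m_n=\min\{m: n\overline F(m)\le m^2\}=n^{\gamma/(1+2\gamma)+o(1)}.\tag{2}$$

### B. Types and shapes

A *type* is a sequence $N=(N_j)$ of non-negative integers with finite sum $|N|$. It has $d(N)$ non-zero entries. Let $\Pi_N$ project onto the span of the basis words of type $N$.

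A *shape* is a partition $\lambda$, with $|\lambda|$ cells and $r(\lambda)$ rows. Let $H_\lambda$ be the product of its hook lengths and $\dim\lambda=|\lambda|!/H_\lambda$. Let $\Pi_\lambda$ project onto the corresponding isotypic subspace for permutations of the tensor factors. It commutes with $\Pi_N$.

Write $s_\lambda$ for Schur functions, $h_k$ for complete symmetric functions, $h_N=\prod_jh_{N_j}$, and $K_{\lambda N}$ for Kostka numbers. We use the standard identities [19]
$$\operatorname{tr}\Pi_\lambda\Pi_N=K_{\lambda N}\dim\lambda,\qquad \sum_\lambda K_{\lambda N}s_\lambda=h_N.$$
The number $K_{\lambda N}$ is symmetric in $N$ and vanishes if $r(\lambda)>d(N)$.

Suppose that the shape is measured on a Poisson number of copies of $\rho$, with mean $t$. Let $a$ be the spectrum of $t\rho$. By Schur–Weyl duality the outcome has law
$$\mathbb P_a(\lambda)=e^{-t}s_\lambda(a)/H_\lambda.\tag{3}$$

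Finally, put $\Delta(x)=\prod_{i<j}(x_i-x_j)$ and $(x)_k=x(x+1)\cdots(x+k-1)$. Given $r\ge r(\lambda)$, put
$$\ell_i=\lambda_i+r-i\quad(1\le i\le r),\qquad q_\lambda(x)=\prod_{i=1}^r(x+\ell_i).$$
Then $H_\lambda=\prod_i\ell_i!/\Delta(\ell)$.

## III. The Type-and-Shape Code

### A. Construction of the code

Taking $r=r(\lambda)$, define
$$W(\lambda)=\Delta(\ell)\prod_{k=1}^r\ \sup_{x\in\mathbb N_+}\frac{(x)_k}{q_\lambda(x)},\qquad Z(N)=\sum_\lambda K_{\lambda N}W(\lambda).\tag{4}$$
Shapes with at most one row have weight $1$, so $Z(N)\ge1$.

The code describes the type by a general-purpose code for integers, and then weights the shapes by $W$. Let $\pi_k$ be obtained by normalizing, on $\{|N|=k\}$, the sub-probability
$$\pi(N)=\frac1{(d(N)+1)(d(N)+2)}\prod_{j:N_j>0}\frac1{j(j+1)N_j(N_j+1)}.$$
The *type-and-shape code* is the state $Q_n$ defined by
$$\widetilde Q_k=\sum_{|N|=k}\pi_k(N)\sum_{|\lambda|=k}\frac{W(\lambda)}{Z(N)\dim\lambda}\Pi_\lambda\Pi_N,\qquad Q_n=\sum_{k\ge n}\frac n{k(k+1)}\operatorname{tr}_{n+1,\dots,k}\widetilde Q_k.\tag{5}$$
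The second sum allows the analysis to use Poisson sampling.

### B. The weights

An *index* is a sequence $b=(b_1\le\dots\le b_r)$ of positive integers. Using $r$ rows in $\ell$ and $q_\lambda$, put
$$W_b(\lambda)=\Delta(\ell)\prod_{k=1}^r\frac{(b_k)_k}{q_\lambda(b_k)},\qquad Z_b(N)=\sum_\lambda K_{\lambda N}W_b(\lambda),$$
with $W_b(\lambda)=0$ if $r(\lambda)>r$. For $x>0$, also put $v_\lambda(x)=xq_\lambda(x+1)/q_\lambda(x)\ge x$.

**Lemma 1 (optimal index).** *Let $|\lambda|=n\ge1$.*

1. *For $r\ge r(\lambda)$, we have $v_\lambda(x)=x+r-\sum_ic_i/(x+\ell_i)$ with $c_i\ge0$ and $\sum_i c_i=n$.*
2. *Every index satisfies $W_b(\lambda)\le W(\lambda)$. This also holds for $\lambda=\varnothing$.*
3. *For $r=r(\lambda)$, some index has $b_r\le n$ and $W(\lambda)\le eW_b(\lambda)$. For this index, $U(x)=x+\#\{k:b_k\le x\}$ satisfies $|U(x)-v_\lambda(x)|\le1$ on $\mathbb N_+$.*

For $N\ne0$, counting the indices with $r\le d(N)$ and $b_r\le|N|$ shows that one of them satisfies
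$$\log Z(N)\le\log Z_b(N)+1+d(N)\log(|N|+1).\tag{6}$$

For $\xi\in\mathbb R_+^r$, define the spherical integral with respect to Haar probability measure,
$$I(\xi,b)=\int_{\mathrm U(r)}\exp\big(-\operatorname{tr}[\operatorname{diag}(\xi)V\operatorname{diag}(b)V^*]\big)\,dV.$$

**Lemma 2 (positivity).** *We have $W_b(\lambda)=\int_{\mathbb R_+^r}s_\lambda(e^{-\xi})w_b(\xi)\,d\xi$, where*
$$w_b(\xi)=I(\xi,b)\prod_{k=1}^r\frac{(b_k)_k}{k!}\prod_{i<j}|\xi_i-\xi_j|\,|e^{-\xi_i}-e^{-\xi_j}|.$$
*Consequently $Z_b(N)=\int h_N(e^{-\xi})w_b(\xi)\,d\xi$.*

Let $g(x)=(1+x)\log(1+x)-x\log x$ and $\beta_r(k)=\log\binom{k+r-1}k$. Recall that $\beta_r(k)\le rg(k/r)$.

**Lemma 3 (stability).** *For all types $N,M$ and every index of length $r$,*
$$\log Z_b(N)\le\log Z_b(M)+\log(|M|+1)+\sum_j[\beta_r(N_j)-\beta_r(M_j)]_+.$$

### C. The limiting constant

We use the following theorem of Guionnet and Zeitouni [12]. If the entries of $\xi$ and $b/r$ are uniformly bounded and their empirical distributions converge weakly as $r\to\infty$, then $r^{-2}\log I(\xi,b)$ has a finite limit that depends only on the two limiting distributions.

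We also have
$$|\log I(\xi,b)-\log I(\xi',b)|\le b_r\textstyle\sum_i|\xi_i-\xi_i'|.\tag{7}$$
Hence, for $\xi$, convergence in the Wasserstein distance $W_1$ is enough.

Let $\mu$ be a probability on $\mathbb R_+$ with finite mean, and let $B:(0,1)\to\mathbb R_+$ be bounded and non-decreasing. Write $\mathcal I(\mu,B)$ for the above limit when $\xi$ has limiting law $\mu$ and $b/r$ has limiting quantile function $B$. Set
$$\mathcal E(\mu,B)=\frac12\iint\log\big(|\xi-\xi'|\,|e^{-\xi}-e^{-\xi'}|\big)d\mu(\xi)d\mu(\xi')+\mathcal I(\mu,B)+\int_0^1u\,g\Big(\frac{B(u)}u\Big)du,$$
$$\varphi_\mu(x)=\inf_{\eta>0}\Big\{\eta x-\int\log(1-e^{-\eta-\xi})\,d\mu(\xi)\Big\}.$$
For a function $X:(0,\infty)\to\mathbb R_+$, define
$$\mathcal K(X)=\sup_{c>0,\,\mu,\,B}\Big\{c\int_0^\infty\varphi_\mu\big(X(\theta)/c\big)\,d\theta+c^2\mathcal E(\mu,B)\Big\}.\tag{8}$$

**Lemma 4 (scaling limit).** *Consider a sequence of types $M$ and scales $m\to\infty$ such that $M_{\lceil m\theta\rceil}/m\to X(\theta)$ almost everywhere. Suppose that $M_j/m\le\overline X(j/m)$ for all $j$, where $\overline X(\theta)=A\max(\theta^{-\tau},\theta^{-\tau'})$ and $1<\tau\le\tau'$. Then*
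$$m^{-2}\log Z(M)\to\mathcal K(X)<\infty.$$
*The limit is positive unless $X=0$ almost everywhere.*

## IV. Main Results

### A. Adaptivity to Fréchet envelope classes

**Theorem 5 (sharp Fréchet adaptivity).** *Let $Q_n$ be the type-and-shape code, and let $f$ be any Fréchet envelope with index $\gamma$. Then*
$$R^+(Q_n,\Lambda(f))\sim R_n^+(\Lambda(f))\sim\log Z(\lfloor nf\rfloor)\sim\kappa(\gamma)m_n^2,$$
*where $\kappa(\gamma)=\mathcal K(\theta\mapsto\gamma^{-1}\theta^{-1-1/\gamma})\in(0,\infty)$.*

The proof combines Lemma 4 with two bounds that hold at every length. Theorem 8 states that if $\Lambda$ contains all states with diagonal $M/t$, where $|M|=t\ge n$, then
$$R_n^+(\Lambda)\ge\frac nt\big[\log Z(M)-Cd(M)\log(t+1)\big].\tag{9}$$
Theorem 11 states that if $t\ge1$ and $t\langle j|\rho|j\rangle\le y_j$ for a summable sequence $y$, then
$$\mathbb P\{\mathrm{Poisson}(t)\ge n\}\,D(\rho^{\otimes n}\|Q_n)\le\log Z(\lfloor y\rfloor)+C\varepsilon(y).\tag{10}$$
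Here $|y|=\sum_j y_j$, $d_y=\sum_j\min(1,y_j)$, and
$$\varepsilon(y)=\sum_j\min(1,y_j)\log\big(j(|y|+2)\big)+\sum_{j:y_j\ge1}\sqrt{y_j}\,\log(1+d_y/y_j).$$
Throughout this section $t=n+\lceil n^{2/3}\rceil$, so the probability in (10) tends to $1$.

*Proof.* Fix $L$ with $\sum_{j\le L}f(j)>1>\overline F(L)$. For large $n$ there is a type $M\le\lfloor tf\rfloor$ with $|M|=t$ that agrees with $\lfloor tf\rfloor$ beyond $L$. Thus (9) applies to $\Lambda(f)$.

By regular variation and Potter's bounds [5], each of $M$, $\lfloor tf\rfloor$ and $\lfloor nf\rfloor$ satisfies Lemma 4 with $m=m_n$ and $X(\theta)=\gamma^{-1}\theta^{-1-1/\gamma}$. For each of them, $\log Z\sim\kappa(\gamma)m_n^2$.

It remains to check the error terms, with $y=tf$. Put $\alpha=\gamma/(1+\gamma)$, so that $f(j)=j^{-1/\alpha+o(1)}$ and $m_n^2=n^{2\alpha/(1+\alpha)+o(1)}$. The quantities $d(M)$, $d_y$, $\sum_{y_j\ge1}y_j^\alpha$ and the first sum in $\varepsilon(y)$ are all at most $n^{\alpha+o(1)}$. If $\alpha\ge1/2$, so is the second sum.

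If $\alpha<1/2$, use $\log(1+x)\le C_\alpha x^{1/2-\alpha}$. The second sum is then at most $n^{\alpha(3/2-\alpha)+o(1)}$. Since $\alpha<1$ and $(3/2-\alpha)(1+\alpha)<2$, all errors are $o(m_n^2)$. ∎

### B. Adaptivity to light tails and to energy constraints

**Theorem 6.** *The same code has the following properties.*

1. *It satisfies (1) on $\Lambda(f)$ for every non-increasing log-concave envelope $f$.*
2. *For $E>0$, let $\Lambda_E=\{\rho:\sum_j(j-1)\langle j|\rho|j\rangle\le E\}$. Then*
$$R^+(Q_n,\Lambda_E)\sim R_n^+(\Lambda_E)\sim\kappa_*(nE)^{2/3},$$
*where $\kappa_*\in(0,\infty)$ is the supremum of $\mathcal K(X)$ over non-increasing $X$ with $\int_0^\infty\theta X(\theta)\,d\theta\le1$.*

*Proof.* 1. Let $d=d(\lfloor tf\rfloor)$, which tends to infinity. The envelope eventually decays at least geometrically, so $d=O(\log t)$ and $\varepsilon(tf)=O(d\log t)$. Take $M$ as in the previous proof. By (6) and Lemma 3,
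$$\log Z(\lfloor tf\rfloor)\le\log Z(M)+O(d\log t).$$
By (9) and (10), it suffices to show that $\log Z(M)/(d\log t)\to\infty$.

Log-concavity gives $f(j)\ge\sqrt{f(1)/t}$ for $j\le d/2$. Hence at least $r=\lfloor d/2\rfloor-L$ entries of $M$ exceed $k=\lfloor t^{1/3}\rfloor$. By Lemma 3, at a cost of $\log(t+1)$ we may replace $M$ by $r$ entries equal to $k$.

In Lemma 2 take $b=(k,\dots,k)$, and restrict $2rk\xi_i$ to $[2i-1,2i]$. This region has volume $(2rk)^{-r}$. On it,
$$h_k(e^{-\xi})\ge e^{-1}(k/r)^{r-1},\qquad w_b(\xi)\ge e^{-r}(k/r)^{r(r+1)/2}(2erk)^{-r(r-1)}.$$
Therefore $\log Z(M)\ge\binom r2\log k-Cr^2\log(r+1)-\log(t+1)$, which is of order $d^2\log t$.

2. For $\rho\in\Lambda_E$, take $y_j=t\langle j|\rho|j\rangle$. Then $\sum_jjy_j\le t(E+1)$. Splitting at $j=\sqrt t$ bounds the first sum in $\varepsilon(y)$ by $O(\sqrt t\log t)$. The Cauchy–Schwarz inequality gives $\sum_{y_j\ge1}\sqrt{y_j}=O(\sqrt{t\log t})$. Thus $\varepsilon(y)=o(n^{2/3})$ uniformly on $\Lambda_E$.

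Put $m=(tE)^{1/3}$. Sorting $\lfloor y\rfloor$ preserves $Z$ and does not increase the energy. After sorting, its entries are at most $C_Em^3/j^2$. By Helly's theorem and Fatou's lemma, every sequence of such types has a subsequence that satisfies Lemma 4 with an admissible $X$. With (10), this gives the upper bound.

Conversely, an admissible $X$ satisfies $X(\theta)\le2\theta^{-2}$, so $\kappa_*\le\mathcal K(2\theta^{-2})<\infty$. Put $M_j=\lfloor mX(j/m)\rfloor$ for $j\ge j_0$, where $j_0=j_0(E)$ is so large that these entries sum to at most $t$. Put the remaining mass on the first letter. Then $M/t$ has energy at most $E$, and $d(M)=O(\sqrt t)$. Apply (9) and Lemma 4. ∎

Under a Fréchet envelope the type costs at most $n^{\gamma/(1+\gamma)+o(1)}$. The logarithmic losses of the classical adaptive codes would therefore be invisible here, and the leading term is the cost of the off-diagonal entries. We have no closed form for (8), and we make no claim about the circuit complexity of the code.

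## V. Minimax Redundancy

### A. Building a Bayes model

Fix a type $M$ with $|M|=t$, and restrict $\mathcal H$ to the letters occurring in $M$. Choose an index $b$ satisfying (6) for $M$, so that $r\le d(M)$ and $b_r\le t$. For now, fix $z\in(0,1]^r$.

Let $G\in\mathbb C^r$ have independent circular Gaussian coordinates with variances $z_i$. Then $\mathbb E|G|^{2k}=k!\,h_k(z)$. Let $\nu_k$ be the law of $G/|G|$ after tilting by $|G|^{2k}$. Before tilting and given the direction $u$, the variable $|G|^2$ has a Gamma law with shape $r$ and rate $\omega(u)=\sum_i|u_i|^2/z_i$. Thus
$$\frac{d\nu_k}{d\nu_0}(u)=\frac{(r)_k}{k!\,h_k(z)\,\omega(u)^k}.\tag{11}$$

Draw independent unit vectors $u_j\sim\nu_{M_j}$ and put
$$\rho_{ij}=\frac{\sqrt{M_iM_j}}t\sum_{l=1}^r u_{il}\overline{u_{jl}}.$$
This random state has diagonal $M/t$ and rank at most $r$.

### B. Computing the Bayes redundancy

The Bayes redundancy for $k$ copies is $\chi_k=S(\mathbb E\rho^{\otimes k})-k\,\mathbb ES(\rho)$. Every code has $\mathbb ED(\rho^{\otimes n}\|Q_n)\ge\chi_n$. By strong subadditivity $\chi_k$ is concave in $k$, and $\chi_0=0$. If $k$ is Poisson with mean $t\ge n$, it follows that
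$$\chi_n\ge(n/t)\chi_t\ge(n/t)\,\mathbb E\chi_k.\tag{12}$$

Let $P(N)=|N|!\prod_j(M_j/t)^{N_j}/N_j!$. This is the trace of $\Pi_N\rho^{\otimes|N|}\Pi_N$. The prior is invariant under a change of phase of each $u_j$. Hence $\mathbb E\rho^{\otimes k}=\bigoplus_{|N|=k}P(N)\sigma_N$, where $\sigma_N$ is the prior mean of the state $\Pi_N\rho^{\otimes k}\Pi_N/P(N)$.

If the $u_j$ were drawn from $\nu_{N_j}$ instead, this mean would be
$$\sigma_N'=\sum_\lambda\frac{s_\lambda(z)}{h_N(z)\dim\lambda}\Pi_\lambda\Pi_N.$$
To see this, let $A$ be the Gram matrix of independent copies $G_j$ of $G$. By Wick's formula, $\mathbb EA^{\otimes k}$ is the sum of the permutation operators, each weighted by the power sum of $z$ for its cycle type. By Frobenius's character formula this sum is $\sum_\lambda H_\lambda s_\lambda(z)\Pi_\lambda$. The block $\Pi_NA^{\otimes k}\Pi_N$ depends on the norms only through the factor $\prod_j|G_j|^{2N_j}$, which produces the tilts.

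Data processing gives $D(\sigma_N\|\sigma_N')\le\sum_jD(\nu_{M_j}\|\nu_{N_j})$. Therefore
$$S(\sigma_N)\ge\sum_\lambda\operatorname{tr}(\sigma_N\Pi_\lambda)\log\frac{\dim\lambda}{s_\lambda(z)}+\sum_j\big[\log h_{N_j}(z)-D(\nu_{M_j}\|\nu_{N_j})\big].$$
By (11), the $j$th bracket equals
$$\log h_{M_j}(z)+\log\frac{M_j!}{N_j!}+\log\frac{(r)_{N_j}}{(r)_{M_j}}-(N_j-M_j)\int\log\omega\,d\nu_{M_j}.$$

When $k$ is Poisson, $N_j$ is Poisson with mean $M_j$. The last term then has mean zero, and the third has non-negative mean by convexity of $\log\Gamma$. Add $\mathbb E[-\log P(N)]-t\,\mathbb ES(\rho)$ and use $\log M_j!\ge M_j\log M_j-M_j$. With $a$ the spectrum of $t\rho$, we obtain
$$\mathbb E\chi_k\ge\log h_M(z)+\mathbb E\Big[\sum_i(a_i\log a_i-a_i)-\log\big(H_\lambda s_\lambda(z)\big)\Big].\tag{13}$$
Here $\lambda$ has law $\mathbb P_a$ given $\rho$.

### C. Bounding the minimax redundancy

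The next lemma removes the spectrum from (13).

**Lemma 7.** *Let $a\in\mathbb R_+^r$ have integer sum $t$, and let $b$ be an index of length $r\le t$ with $b_r\le t$. Then*
$$\mathbb E_a\log\big(H_\lambda W_b(\lambda)\big)\le\sum_i(a_i\log a_i-a_i)+Cr\log(t+1).$$

**Theorem 8 (minimax lower bound).** *Inequality (9) holds whenever $|M|=t\ge n$ and $\Lambda$ contains all states with diagonal $M/t$.*

*Proof.* Put $Y=h_M(z)W_b(\lambda)/s_\lambda(z)$. By (12), (13) and Lemma 7, every $z$ satisfies
$$(t/n)R_n^+(\Lambda)\ge\mathbb E[\log Y\mid z]-Cr\log(t+1).$$

Now draw $z=e^{-\xi}$, where $\xi$ has density $h_M(e^{-\xi})w_b(\xi)/Z_b(M)$. This is a probability density by Lemma 2. Let $\zeta(\lambda)=\prod_{i\le r}[(\lambda_i+1)(\lambda_i+2)]^{-1}$, a sub-probability on shapes with at most $r$ rows. Using Lemma 2 again, together with $\mathbb P(\lambda\mid\xi)\le1$,
$$\mathbb E\frac{\zeta(\lambda)Z_b(M)}Y=\sum_\lambda\zeta(\lambda)\int\mathbb P(\lambda\mid\xi)\frac{s_\lambda(e^{-\xi})w_b(\xi)}{W_b(\lambda)}\,d\xi\le1.$$
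Jensen's inequality gives $\mathbb E\log Y\ge\log Z_b(M)-2r\log(t+2)$. The result follows from (6). ∎

## VI. Analysis of the Code

### A. Codelength given the type

We must compare $\log(\dim\lambda/W(\lambda))$ with the entropy of the source, whatever its rank. Take $r=r(\lambda)\ge1$. By Lemma 1, $v_\lambda$ is an increasing bijection of $\mathbb R_+$. Define
$$\Theta_\lambda(v)=r+x-v,\qquad\text{where }v_\lambda(x)=v,$$
and put $\Theta_\varnothing=0$. This serves as a smoothed count of the eigenvalues above the threshold $v$.

**Lemma 9 (one-sided count).** *For every summable $a\ge0$ and every $v>0$,*
$$\mathbb E_a\Theta_\lambda(v)\le\sum_j\frac{a_j}{v+a_j}.$$

Up to a change of variable, $\Theta_\lambda$ is the $R$-transform of Kerov's transition measure [16]. Lemma 9 is a one-sided, non-asymptotic counterpart of Biane's limit theorem for such shapes [4].

Let $n=|\lambda|$. Since $x\le v$ and $\ell_i\le n$, Lemma 1 gives $\Theta_\lambda(v)\ge n/(v+n)$. Define the entropy estimate
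$$\widehat S(\lambda)=\int_0^\infty\Big(\Theta_\lambda(v)-\frac n{v+n}\Big)dv.$$
Let $a$ be the spectrum of $t\rho$, where $S(\rho)<\infty$. For $x\ge0$ we have $\int_0^\infty\big(\frac x{v+x}-\frac x{v+1}\big)dv=-x\log x$. Lemma 9 and Tonelli's theorem therefore give
$$\mathbb E_a\widehat S(\lambda)\le-\sum_ja_j\log a_j+\mathbb E\big[|\lambda|\log|\lambda|\big]\le tS(\rho)+1.\tag{14}$$

**Lemma 10.** *Every shape satisfies*
$$\log\frac{\dim\lambda}{W(\lambda)}\le\widehat S(\lambda)+Cr(\lambda)\log(|\lambda|+1).$$

### B. Total codelength

**Theorem 11 (redundancy of the code).** *Inequality (10) holds whenever $t\ge1$, $y$ is summable, and $t\langle j|\rho|j\rangle\le y_j$ for all $j$.*

*Proof.* We may assume $\varepsilon(y)<\infty$. The diagonal of $\rho$ then has a finite logarithmic moment, so $S(\rho)<\infty$. Operator monotonicity of the logarithm and data processing give, for $k\ge n$,
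$$D(\rho^{\otimes n}\|Q_n)\le D(\rho^{\otimes k}\|\widetilde Q_k)+2\log(k+1).$$

Let $k$ be Poisson with mean $t$, and measure $N$ and $\lambda$ jointly. The $N_j$ are independent Poisson variables with means at most $y_j$, and $r(\lambda)\le d(N)$. By (5),
$$\mathbb ED(\rho^{\otimes k}\|\widetilde Q_k)\le\mathbb E\Big[\log\frac{\dim\lambda}{W(\lambda)}+\log Z(N)-\log\pi(N)\Big]-tS(\rho).$$

Put $J(N)=1+\sum_{j:N_j>0}\log(j(|N|+1))$. By Lemma 10 and (14), the left side of (10) is at most $\mathbb E\log Z(N)+C\,\mathbb EJ(N)$. Since $\mathbb E[|N|\mid N_j>0]\le t+1$, Jensen's inequality gives $\mathbb EJ(N)\le C\varepsilon(y)$.

Let $M=\lfloor y\rfloor$, and note that $\beta_r(i+1)-\beta_r(i)=\log(1+\frac{r-1}{i+1})$. By (6) and Lemma 3,
$$\log Z(N)\le\log Z(M)+J(N)+\log(|M|+1)+\sum_j(N_j-M_j)_+\log\Big(1+\frac{d_j}{M_j+1}\Big),$$
where $d_j$ counts the non-zero entries of $N$ other than $N_j$. It is independent of $N_j$ and has mean at most $d_y$. Finally, $\mathbb E(N_j-M_j)_+$ is at most $y_j$ if $y_j<1$, and at most $2\sqrt{y_j}$ otherwise. The last sum therefore has mean at most $C\varepsilon(y)$. ∎

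## Appendix A. Properties of the Weights

### Proof of Lemma 1

1. The residue of $v_\lambda$ at $-\ell_i$ is $-c_i$, where
$$c_i=\ell_i\prod_{j\ne i}\frac{\ell_j-\ell_i+1}{\ell_j-\ell_i}.$$
This is non-negative because the $\ell_j$ are distinct integers. Expansion at infinity gives $v_\lambda(x)=x+r-n/x+O(x^{-2})$.

2. Suppose $r(\lambda)<r$, and let $q$ be the polynomial computed with $r-1$ rows. Passing to $r$ rows multiplies $\Delta(\ell)$ by $q(1)$ and replaces $q(x)$ by $xq(x+1)$. Hence
$$W_b(\lambda)=\frac{q(1)}{q(b_1+1)}W_{(b_2+1,\dots,b_r+1)}(\lambda).$$
The fraction is at most $1$. Iterating reduces the claim to $r=r(\lambda)$, where it follows from (4).

3. When $x$ increases by one, $(x)_k/q_\lambda(x)$ is multiplied by $(x+k)/v_\lambda(x)$. The function $v_\lambda(x)-x$ increases from $0$ to $r$ and exceeds $r-1$ at $x=n$.

For $k<r$, the supremum in (4) is thus attained at the least integer $b_k$ with $v_\lambda(b_k)-b_k\ge k$, and $b_k\le n$. For $k=r$, the supremum is $1$ and the value at $x$ is at least $e^{-n/x}$. Take $b_r=n$. Then $U(x)=\lfloor v_\lambda(x)\rfloor$ for $x<n$, and $U(x)=x+r$ for $x\ge n$. ∎

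### Proof of Lemma 2

First let $b_1,\dots,b_r\ge1$ be distinct real numbers. Cauchy's determinant and Andréief's identity give
$$\frac{\Delta(\ell)\Delta(b)}{\prod_{i,k}(\ell_i+b_k)}=\det\Big[\frac1{\ell_i+b_k}\Big]=\frac1{r!}\int\det[e^{-\xi_j\ell_i}]\det[e^{-\xi_jb_k}]\,d\xi.$$
The first determinant in the integral is $s_\lambda(e^{-\xi})\Delta(e^{-\xi})$. By the Harish-Chandra–Itzykson–Zuber formula [13], the second is $I(\xi,b)\Delta(-\xi)\Delta(b)/\prod_{k<r}k!$.

Cancel $\Delta(b)$ and note that $\Delta(e^{-\xi})\Delta(-\xi)\ge0$. Repeated entries of $b$ are handled by dominated convergence, since $I(\xi,b)\le e^{-\sum\xi_i}$. ∎

### Proof of Lemma 3

Adding $x$ to every $\xi_i$ multiplies $h_N(e^{-\xi})w_b(\xi)$ by $e^{-x(|N|+A)}$, where $A=\sum_k b_k+\binom r2\ge1$. Integrating out $\min_i\xi_i$ therefore gives
$$Z_b(N)=\frac1{|N|+A}\int h_N(z)\,d\omega_b(z).$$
Here $\omega_b$ is a positive measure on $\{\max_i z_i=1\}$ that does not depend on $N$.

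On this set $h_k(z)$ is non-decreasing in $k$. Also $h_k(z)e^{-\beta_r(k)}$ is non-increasing in $k$: it is the $k$th moment of $\sum_i z_iV_i\le1$, where $V$ is uniform on the simplex. Compare $h_{N_j}$ with $h_{M_j}$ for each $j$, and use $(|M|+A)/(|N|+A)\le|M|+1$. ∎

## Appendix B. The Scaling Limit

We prove Lemma 4. Its hypotheses imply $|M|=m^{O(1)}$, $d(M)=O(m^{1+1/\tau})$ and $\int g(\overline X)<\infty$. By (6) and Lemma 1,
$$\log Z(M)=\sup_b\log Z_b(M)+o(m^2).$$
Let $M^\delta$ be the restriction of $M$ to $\delta m<j\le m/\delta$.

**Complete symmetric functions.** Suppose that the empirical law of $\xi\in\mathbb R_+^r$ tends weakly to $\mu$ and that $k/r\to x$. The generating function $\sum_ih_i(z)e^{-\eta i}=\prod_i(1-e^{-\eta}z_i)^{-1}$ gives
$$\limsup r^{-1}\log h_k(e^{-\xi})\le\varphi_\mu(x).\tag{15}$$

If also $\min_i\xi_i\to0$, the limit exists and equals $\varphi_\mu(x)$. Indeed, $(h_i)$ is log-concave, being a convolution of geometric sequences. Define $\eta$ by $e^\eta=h_{k+1}/h_k$. Then $\eta\ge-\min_i\xi_i$, and $k$ maximizes $h_ie^{-\eta i}$. For $\epsilon>0$ we get
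$$h_k\ge(1-e^{-\epsilon})e^{\eta k}\prod_i(1-e^{-\eta-\epsilon-\xi_i})^{-1}.$$
The empirical means of $\log(1-e^{-\eta'-\xi})$ converge uniformly in $\eta'\ge\epsilon/2$. The lower limit is therefore at least $\varphi_\mu(x)-\epsilon x$, and $\epsilon$ is arbitrary.

**Lower bound.** Fix $(c,\mu,B)$ with $\mathcal E(\mu,B)>-\infty$. Translating $\mu$ so that its support begins at $0$ does not decrease any term of (8), so assume that it begins there.

Fix $\delta$ and restrict the integral in (8) to $[\delta,1/\delta]$. Add $\epsilon u$ to the quantile function of $\mu$ at $u$. This gives a density bounded by $1/\epsilon$, increases all distances, and moves each point by at most $\epsilon$. The kernel in $\mathcal E$ is $2\log|\xi-\xi'|$ plus a Lipschitz function, and $\varphi_\mu(x)$ decreases by at most $\epsilon x$. With (7), the restricted objective decreases by $O(\epsilon)$. We may thus assume that $\mu$ has a bounded density.

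Take $r=\lfloor cm\rfloor$ and $b_k=1+\lfloor rB(k/(r+1))\rfloor$. Draw the $\xi_i$ independently from $\mu$. Lemmas 2 and 3 give
$$Z(M)\ge e^{-O(m)}\,\mathbb E\big[h_{M^\delta}(e^{-\xi})w_b(\xi)\big].$$
Apply the laws of large numbers for empirical measures and for $U$-statistics, Stirling's formula, and the limit just proved. In probability,
$$m^{-2}\log\big(h_{M^\delta}(e^{-\xi})w_b(\xi)\big)\to c\int_\delta^{1/\delta}\varphi_\mu(X/c)+c^2\mathcal E(\mu,B).$$
Letting $\epsilon\to0$ and then $\delta\to0$ gives $\liminf m^{-2}\log Z(M)\ge\mathcal K(X)$.

Now take $\mu$ uniform on $[0,1]$, $B=1$ and $c\to0$. This shows $\mathcal K(X)\ge0$. If $X$ is not almost everywhere zero, the first term of (8) is at least a positive multiple of $c$, so $\mathcal K(X)>0$.

**Upper bound.** Work along a subsequence that realizes the upper limit, and choose $b$ as in (6). Then $\log Z_b(M)\ge-o(m^2)$. Directly from the definition,
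$$W_b(\varnothing)\le\prod_{k=1}^r\binom rk^{-1}\le2^{-\lfloor r^2/4\rfloor}.$$
Comparing $M$ with the empty type in Lemma 3 gives
$$\log Z_b(M)\le rm\int_0^\infty g(m\overline X/r)-\lfloor r^2/4\rfloor\log2.$$
Hence $r=O(m)$ and $\log Z(M)=O(m^2)$, which proves $\mathcal K(X)<\infty$. If $r/m\to0$, the right side is at most $o(m^2)$ and we are done. We may therefore assume $r/m\to c\in(0,\infty)$.

We make three reductions.

* Replace $M$ by $M^\delta$. By Lemma 3, the loss divided by $m^2$ has an upper limit that vanishes with $\delta$. Now $n'=|M^\delta|\le C_\delta m^2$.
* Lower the entries of $b$ that exceed $\lceil r/\epsilon\rceil$ to that value. Lemma 1 gives $\log\frac{x+k}{v_\lambda(x)}\le(n'/x-r+k)_+/x$. Summing over $k\le r$ and $x\ge r/\epsilon$ shows that each $\log W_b(\lambda)$ decreases by at most $C_\delta\epsilon^2m^2+O(m)$.
* Raise the entries below $\lceil\epsilon r\rceil$ to that value. The $\ell_i$ are distinct, so $q_\lambda(\lceil\epsilon r\rceil)/q_\lambda(1)\le e^{rg(\epsilon)}$. The loss is at most $r^2g(\epsilon)$.

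After these reductions $I(\xi,b)\le e^{-\epsilon r\sum\xi_i}$, and so
$$h_{M^\delta}(e^{-\xi})w_b(\xi)\le\exp\Big(C_{\epsilon,\delta}m^2-\frac{\epsilon r}2\sum_i\xi_i\Big).$$
For a large constant $A'$, the region $\sum_i\xi_i>A'r$ contributes at most $1$ to $Z_b(M^\delta)$. Its complement has volume $e^{o(m^2)}$. It therefore suffices to bound the integrand at a maximizer on the complement.

Along a further subsequence, the empirical law of this maximizer tends weakly to some $\mu$ with finite mean, and $b/r$ has a limiting quantile function $B$. We bound each factor of the integrand.

* The factor $h_{M^\delta}$ is bounded by (15) and dominated convergence.
* The factor $\prod_k(b_k)_k/k!$ is handled by Stirling's formula.
* The pair kernel is upper semicontinuous and at most $\log(1+\xi)+\log(1+\xi')$. This bound is uniformly integrable because the first moments are bounded. Truncating the kernel from below shows that the normalized pair sum has upper limit at most the corresponding term of $\mathcal E$.
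* We have $I(\xi,b)\le I(\xi\wedge L,b)$. Apply the Guionnet–Zeitouni theorem, and let $L\to\infty$ using (7).

Since $\varphi_\mu\ge0$, the normalized logarithm of the integrand has upper limit at most $\mathcal K(X)$. Let $\epsilon\to0$ and then $\delta\to0$. ∎

## Appendix C. Proofs of the Remaining Lemmas

### Proof of Lemma 7

*Step 1: a negative moment.* Let $x\in\mathbb N_+$, and first suppose that the $a_i$ are distinct and positive. Then
$$\mathbb P_a(\lambda)=\frac{e^{-t}\det[a_j^{\ell_i}]\,\Delta(\ell)}{\Delta(a)\prod_i\ell_i!}.$$
The ratio $\Delta(\ell)/q_\lambda(x)$ is the determinant with rows $\big((\ell_i+x)^{r-2},\dots,1,(\ell_i+x)^{-1}\big)$. Replace its polynomial columns by falling factorials of $\ell_i$ and apply the Cauchy–Binet formula. This gives
$$\mathbb E_a\frac1{q_\lambda(x)}=\frac{\det[a_i^{r-2},\dots,1,\psi(a_i)]}{\Delta(a)},$$
where
$$\psi(a_i)=\mathbb E\frac1{x+\mathrm{Poisson}(a_i)}=\int_0^1(1-u)^{x-1}e^{-a_iu}\,du.$$

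Expanding along the last column yields
$$\mathbb E_a\frac1{q_\lambda(x)}=\int_0^1(1-u)^{x-1}\phi(u)\,du,\qquad\phi(u)=\sum_i\frac{e^{-a_iu}}{\prod_{j\ne i}(a_j-a_i)}.$$
The function $\phi$ is the convolution on $\mathbb R_+$ of the functions $e^{-a_iu}$. It is non-negative, with Laplace transform $\prod_i(v+a_i)^{-1}$. In this form the identity extends by continuity to all $a\in\mathbb R_+^r$.

For an integer $v\ge x$,
$$\sup_{0\le u\le1}\log\big((1-u)^{x-1}e^{vu}\big)=\int_{x-1}^v\log\frac vy\,dy\le\sum_{i=x}^v\log\frac vi+\log\frac vx+\frac1x.$$
Jensen's inequality now gives
$$\mathbb E_a\log q_\lambda(x)\ge\sum_{j=1}^r\log(v+a_j)-\sum_{i=x}^v\log\frac vi-\log\frac vx-\frac1x.\tag{16}$$

*Step 2: summation.* Let $T=(t+1)^4$. Sort the list $1,\dots,T,b_1,\dots,b_r$ as $x_1\le\dots\le x_{T+r}$. Then $x_v\le v$, and
$$H_\lambda W_b(\lambda)=\frac{\prod_i(T+\ell_i)!\ \prod_k(b_k)_k}{\prod_{v=1}^{T+r}q_\lambda(x_v)}.\tag{17}$$
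Apply (16) to each pair $(x_v,v)$. Its last two terms contribute at most $Cr\log T$ in total.

For $v=i+k$ with $k\ge1$, the condition $x_v\le i$ is equivalent to $k\le r$ and $b_k\le i$. Hence
$$\sum_v\sum_{i=x_v}^v\log\frac vi=\sum_{k=1}^r\sum_{i=b_k}^{T+r-k}\log\frac{i+k}i\le\binom{r+1}2\log(T+r)-\sum_k\log(b_k)_k.$$
We also have
$$\log(T+\ell_i)!\le\log T!+\ell_i\log T+\ell_i^2/T,$$
$$\sum_{v=1}^{T+r}\log(v+a_j)\ge\log T!+(r+a_j)\log T-\log\Gamma(a_j+1).$$

Insert these bounds in (17). Since $\mathbb E\sum_i\ell_i=t+\binom r2$, the displayed multiples of $\log T$ cancel. Moreover $\mathbb E\sum_i\ell_i^2\le CT$ and $r^3\le T$. We obtain
$$\mathbb E_a\log\big(H_\lambda W_b(\lambda)\big)\le\sum_j\log\Gamma(a_j+1)+Cr\log(t+1),$$
and Stirling's formula completes the proof. ∎

### Proof of Lemma 9

Assume first that $a=(a_1,\dots,a_J)$. We construct a random shape $\lambda^+$ such that
$$v+\Theta_\lambda(v)\le\mathbb E[r(\lambda^+)\mid\lambda],\qquad\mathbb Er(\lambda^+)\le v+\sum_j\frac{a_j}{v+a_j}.\tag{18}$$

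*Step 1: construction.* On $[0,1]$, let letter $j$ arrive according to a Poisson process of rate $a_j$, and let marks arrive at rate $v$, all independently. If there are $k$ marks, label them $J+k,\dots,J+1$ in time order. Let $\lambda^+$ be the Robinson–Schensted–Knuth shape of the resulting word, and $\lambda$ that of the word without the marks.

We use three standard properties of this correspondence [19].

* Deleting the largest letters from the word deletes them from the insertion tableau.
* If $i$ and $i+1$ each occur once, then $i+1$ precedes $i$ exactly when it lies in a lower row of that tableau.
* The number of rows is the length of the longest strictly decreasing subsequence.

Thus our words correspond exactly to the pairs of tableaux in which the marks fill a vertical strip $\lambda^+/\lambda$ from top to bottom. A word with letter counts $N$ and $k$ marks has probability $e^{-\sum a_j-v}v^k\prod_ja_j^{N_j}/(|N|+k)!$. Summing over tableaux gives
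$$\mathbb P(\lambda,\lambda^+)=e^{-\sum a_j-v}\,s_\lambda(a)\,v^{|\lambda^+|-|\lambda|}/H_{\lambda^+}.$$
The same count without marks shows that $\lambda$ has law $\mathbb P_a$.

*Step 2: the first inequality.* If $\lambda=\varnothing$, it is an equality. Otherwise put $c=\lambda_1$. With primes denoting column lengths, put
$$y_i=\lambda_i'+c-i\quad(i\le c),\qquad x_i=(\lambda^+)_i'+c+1-i\quad(i\le c+1).$$
Given $\lambda$, the vector $(x_i)$ has probability proportional to $\Delta(x_1,\dots,x_{c+1})\prod_i v^{x_i}/x_i!$ on the product of integer intervals
$$x_1>y_1\ge x_2>\dots>y_c\ge x_{c+1}\ge0.$$

Let $p(x)=\prod_i(x-y_i)$. For any polynomial $P$, let $\mathsf TP(x)=xP(x-1)-vP(x)$. We claim that
$$\mathbb E\Big[\prod_i(x-x_i)\Bigm|\lambda\Big]=\mathsf Tp(x).\tag{19}$$
Telescoping gives $\sum_{k=0}^y\mathsf TP(k)v^k/k!=-P(y)v^{y+1}/y!$. The polynomials $1,\mathsf T1,\mathsf Tx,\dots,\mathsf Tx^c$ are monic of degrees $0,\dots,c+1$. Up to sign, $\Delta(x_1,\dots,x_{c+1})\prod_i(x-x_i)$ is therefore the determinant of their values at $x,x_1,\dots,x_{c+1}$.

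Multiply the row of $x_i$ by $v^{x_i}/x_i!$ and sum over its interval. Adding rows replaces the intervals by $[0,y_1],\dots,[0,y_c]$ and $\mathbb N$. The last of these gives the row $(e^v,0,\dots,0)$. Expanding along it leaves a multiple of the determinant with first row $(\mathsf Tx^j)_{0\le j\le c}$ and other rows $(y_i^j)_{0\le j\le c}$. That determinant is a multiple of $\mathsf Tp$. Both sides of (19) are monic, which proves the claim.

Now put $\sigma=v+\Theta_\lambda(v)>r(\lambda)$ and $x=\sigma+c$. Consider the product over cells
$$\sigma\prod_{(i,j)\in\lambda}\Big(1-\frac1{(\sigma+j-i)^2}\Big).$$
Along rows it telescopes to $v_\lambda(\sigma-r(\lambda))=v$. Along columns it telescopes to $xp(x-1)/p(x)$. Hence $\mathsf Tp(x)=0$.

The conditional weights are log-supermodular, because $\log(x_i-x_j)$ has a positive mixed derivative. Under such weights, two decreasing functions are non-negatively correlated by the FKG inequality [11]. Truncating $x_1$ reduces this to the finite case.

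Both $x-x_1$ and $\prod_{i\ge2}(x-x_i)$ are decreasing, and the latter is positive. Their product has mean zero by (19), so $\mathbb E[x-x_1\mid\lambda]\le0$. Since $x_1=r(\lambda^+)+c$, this is the first inequality in (18).

*Step 3: the second inequality.* We use stationary boundary conditions, as is done for Hammersley's process [2], [10]. Let $L_{J+1}(u)$ count the marks up to time $u$. For $j=J,\dots,1$, put $L_j=L_{j+1}+D_j$. The process $D_j$ starts as an independent Bernoulli variable with mean $a_j/(v+a_j)$. It is set to $1$ at each arrival of letter $j$, and to $0$ at each jump of $L_{j+1}$.

The process $L_j$ is non-decreasing and at least $L_{j+1}$. It equals $L_{j+1}+1$ when letter $j$ arrives. By induction, $L_j(u)$ bounds the length of every strictly decreasing subsequence of letters at least $j$ up to time $u$. In particular $r(\lambda^+)\le L_1(1)$.

Suppose that the jumps of $L_{j+1}$ form a Poisson process of rate $v$. The process $L_j$ jumps when either clock rings while $D_j=0$. After such a jump, $D_j$ again has its initial law, independently of the past. The waiting times between jumps are thus independent, with Laplace transform
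$$\frac{v+a_j}{v+a_j+\eta}\Big(\frac v{v+a_j}+\frac{a_j}{v+a_j}\cdot\frac v{v+\eta}\Big)=\frac v{v+\eta}.$$
So the jumps of $L_j$ also form a Poisson process of rate $v$. Therefore $\mathbb EL_1(1)=v+\sum_j\mathbb ED_j(0)$, which proves (18).

For infinitely many $a_j$, the word is still almost surely finite. Restrict it to the first $J$ letters, let $J\to\infty$, and apply Fatou's lemma. ∎

### Proof of Lemma 10

The empty shape is trivial. Let $n=|\lambda|\ge1$, $r=r(\lambda)$ and $T=(n+1)^4$. Take $b$ and $U$ from Lemma 1, and abbreviate $v=v_\lambda(x)$ and $U=U(x)$.

In (17), the factor $q_\lambda(x)$ occurs $U(x)-U(x-1)$ times, where $U(0)=0$. Sum by parts, and use $(b_k)_k=(T+1)_k\prod_{x=b_k}^T\frac x{x+k}$. This gives
$$\log\big(H_\lambda W_b(\lambda)\big)=A+\sum_{x=1}^T\Big[U\log\frac vx-\sum_{k=1}^{U-x}\log\Big(1+\frac kx\Big)\Big],$$
where
$$A=\sum_i\log(T+\ell_i)!-(T+r)\log q_\lambda(T+1)+\sum_k\log(T+1)_k.$$

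The inner sum is at most $U\log(U/x)-U+x+r/x$. Moreover
$$U\log(v/U)\ge v-U-(v-U)^2/v\ge v-U-1/x.$$
Each bracket is therefore at least $v-x-(r+1)/x=r-\Theta_\lambda(v)-(r+1)/x$.

To bound $A$, use $\log(T+\ell)!\ge(T+\ell)\log T-T$ and $\log(T+1+\ell)\le\log T+(1+\ell)/T$. With $\sum_i\ell_i=n+\binom r2$, these give
$$A\ge-rT+n\log T-n-r^2/2-Cr.$$

Finally, $\Theta_\lambda(v_\lambda(x))$ decreases from $r$ at $x=0$ to at most $1$ at $x=T$, and $dx=dv+d\Theta_\lambda$. Since $v_\lambda(T)\le T+r$,
$$\sum_{x=1}^T\Theta_\lambda(v_\lambda(x))\le\int_0^{T+r}\Theta_\lambda(v)\,dv+\frac{1-r^2}2\le\widehat S(\lambda)+n\log\frac Tn-\frac{r^2}2+C.$$
The terms $rT$, $n\log T$ and $r^2/2$ cancel, leaving
$$\log\big(H_\lambda W(\lambda)\big)\ge n\log n-n-\widehat S(\lambda)-Cr\log(n+1).$$
Since $\dim\lambda=n!/H_\lambda$, Stirling's formula gives the lemma. ∎
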